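# Square-Root and Cube-Root Laws for Locally Shuffled Soft-Cascade Detectors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Soft-Cascade, Threshold Selection, Random Order, Sample Complexity, Exact Algorithms.

**Abstract:** The thresholds of a fastest soft-cascade can be read from its *binding* positives, the retained positive samples that have the lowest score at some level. A cascade of $L$ binary weak classifiers can have of order $L$ such samples. We determine how far this number falls when the classifiers are shuffled within consecutive segments of $b$ levels. Up to logarithmic factors, its worst-case expectation is $L/b^{1/2}$ for arbitrary weights and $L/b^{2/3}$ for weights of bounded ratio, provided $b$ is at most a small constant fraction of $L$. No data-independent reordering with displacement at most $b$ improves these rates. In particular, changing each level by at most a fixed factor $1+\varepsilon$ leaves $\tilde O(L^{1/2})$ or $\tilde O(L^{1/3})$ binding positives in expectation. For a shuffled cascade allowed to miss few positives, we deduce a faster exact algorithm for mean response-time minimization and, with independent calibration data, a detection guarantee for all feasible thresholds.

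## 1 INTRODUCTION

A sliding-window detector spends most of its time on windows that contain no object. A soft-cascade (Bourdev and Brandt, 2005) saves much of this time by comparing the running score of a boosted classifier with a threshold after every weak classifier. The thresholds are usually set by Direct Backward Pruning (DBP) (Zhang and Viola, 2008).

In (Barbosa-Anda et al., 2016), their choice is posed as an optimization problem, the MSCRMP: minimize the mean response time while retaining enough positive training samples. Two difficulties remain there. The exact models do not scale to long cascades, and the training set is assumed, without proof, to represent future samples.

Later work uses local search (Barbosa-Anda et al., 2018), or a greedy choice of order and thresholds with a guarantee for a restricted class of instances (Wang et al., 2018). For majority votes in a fully random order, optimal stopping rules are given by linear programs (Kalman and Moscovich, 2026). Those rules are optimal on average over the order, and the order produced by boosting is discarded.

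We show that both difficulties are governed by the number of binding positives, and that a slight perturbation of the given order reduces its worst case by a power of $L$. This work makes three contributions, all for binary weak classifiers.

1. A shuffled segment of $n$ classifiers produces $O(\sqrt{n\ln(2J)})$ binding positives among $J$, in expectation, whatever the votes, weights and incoming scores. If the weight ratio is at most $W$, the number is also $O(W^2n^{1/3}\ln^4(2J))$.
2. Both exponents are optimal among data-independent reorderings with the same displacement.
3. After shuffling, these bounds replace $L$ as the base of an exact search, and as the number of independent calibration positives needed per allowed miss.

The closest earlier result we know is in (Devroye et al., 2013): $J$ scores perturbed by *independent* random walks change leader $O(\sqrt{n\ln J})$ times in $n$ steps. Our square-root bound allows arbitrary correlations, by the monotonicity argument used for intersections of halfspaces in (Kane, 2014).

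The cube-root bound is the main result. It cannot be obtained by counting lead changes, since two scores may already cross about $\sqrt n$ times. Its proof uses a soft version of the lead pack of (Devroye et al., 2013), the level-one inequality (Talagrand, 1996), and the forced-variable argument of (Paturi et al., 1999). The exponent reflects a balance of drift and noise familiar from (Kim and Pollard, 1990).

Section 2 defines the shuffle, and section 3 states the problem and its complexity. Section 4 proves the two laws and their consequences. Section 5 gives the matching instances, and section 6 concludes.

## 2 SOFT-CASCADE AND LOCAL SHUFFLING

Weak classifier $u$ has a weight $\alpha_u>0$, a cost $c_u>0$ and a vote $h_{j,u}\in\{0,1\}$ on sample $j$. We write $W=\max\alpha_u/\min\alpha_u$. The score $S_{j,l}$ is the sum of $\alpha_uh_{j,u}$ over the first $l$ classifiers evaluated. A threshold vector $\Theta=(\theta_1,\dots,\theta_L)$ rejects $j$ at the first level where $S_{j,l}<\theta_l$. Given a set of retained positives, DBP takes $\theta_l$ to be their minimum score at level $l$.

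A *local shuffle* cuts the given order into consecutive segments of lengths $n_1,n_2,\dots$ and permutes each segment uniformly and independently. It is performed once, before the thresholds are chosen. Two choices are of interest.

* The *$b$-shuffle* uses segments of length $b$, the last one possibly shorter.
* The *$\varepsilon$-shuffle*, for $0<\varepsilon\le1$, gives length $\max(1,\lfloor\varepsilon a\rfloor)$ to the segment starting at level $a$. Each level changes by a factor of at most $1+\varepsilon$.

In the $\varepsilon$-shuffle, every level $l$ outside the last segment lies in a segment of length at least $\varepsilon l/4$. Summing over levels gives
$$\sum_k n_k^{1/2}=O(\varepsilon^{-1/2}L^{1/2}),\qquad \sum_k n_k^{1/3}=O(\varepsilon^{-2/3}L^{1/3}). \tag{1}$$

Scores at segment ends do not change, so the strong classifier is preserved. Given $\Theta$ for the original order, one can test each segment end against the largest threshold of that segment. Accepted samples remain accepted. A sample that fell below a threshold by more than the segment's total weight is rejected by the end of that segment. Without such a margin, shuffling may change the optimal response time.

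## 3 MEAN RESPONSE TIME MINIMIZATION

### 3.1 Problem Statement

An instance has $N$ samples, of which $J$ are positive, and a budget $0\le m<J$. A vector $\Theta$ is *feasible* if it rejects at most $m$ positives. The MSCRMP asks for a feasible vector minimizing the total cost of the classifier evaluations.

At each level, rank the positives by increasing score, breaking ties by index. The positive of rank one is the *leader*. A positive is *binding* if it is the leader at some level. Let $P_m$ be the set of positives having rank at most $m$ at some level.

**Proposition 3.1.** *A feasible vector rejects no positive outside $P_m$. Some optimal vector is obtained by deleting $m$ members of $P_m$ and applying DBP to the other positives.*

*Proof.* If a positive is rejected at level $l$, all positives ranked before it at that level are also rejected by then. Its rank is therefore at most $m$.

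Now extend the set of positives rejected by an optimal vector to an $m$-subset of $P_m$. DBP on the other positives is feasible. Its thresholds are at least the optimal ones, so no sample is rejected later. ∎

### 3.2 Problem Complexity

Since $|P_m|\le mL$, Proposition 3.1 solves the problem in $O((eL)^mNL)$ arithmetic operations. For an arbitrary order, the factor $L^m$ is essentially necessary.

**Proposition 3.2.** *The MSCRMP is NP-hard with unit weights and $N\le L$. Under the Strong Exponential Time Hypothesis (SETH), such instances cannot be solved in time $O(L^{m-\zeta})$ for any fixed $m\ge3$ and $\zeta>0$.*

*Proof.* We add negatives to the two-level gadget of (Barbosa-Anda et al., 2016). Given a graph with $\nu>m$ vertices, create one positive and one negative per vertex. At levels $2i-1$ and $2i$, positive $i$ and the negatives in the closed neighborhood of $i$ vote $(0,1)$. All other samples vote $(1,0)$. These levels have unit cost. A last level, with zero votes, costs $c=4\nu^2+1$.

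Before the last level, a feasible vector rejects a set $I$ of at most $m$ positives and exactly the negatives dominated by $I$. Every such $I$ is attainable. The first $2\nu$ levels cost less than $c$ in total. Hence the optimum is below $(\nu-m+1)c$ exactly when there is a dominating set of size $m$. That problem is NP-hard, and under SETH it has no $O(\nu^{m-\zeta})$ algorithm for $m\ge3$ (Pătraşcu and Williams, 2010). ∎

## 4 THRESHOLD SPACE ANALYSIS

**Theorem 4.1.** *Fix any binary votes and positive weights. After a local shuffle, the expected number of binding positives is at most each of*

*(a)* $\;1+6\sqrt{\ln J}\,\sum_k n_k^{1/2}$,

*(b)* $\;C\,W^2\ln^4(2J)\sum_k n_k^{1/3}$,

*where $C$ is an absolute constant.*

We use the inequalities of Hoeffding and Bernstein, and two further facts about sums of independent centered variables bounded in absolute value by $c$.

* If $T_1,\dots,T_K$ are such sums, each of variance at most $v$, then, whatever their joint law (Boucheron et al., 2013, chapter 2),
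$$\mathbb E\max_iT_i\le\sqrt{2v\ln K}+\tfrac c3\ln K. \tag{2}$$
* The distribution function of such a sum, of variance $\sigma^2$, is within $c/\sigma$ of that of the centered normal law with the same variance (Berry–Esseen).

### 4.1 Arrival Time Based Model

Consider one segment, with classifiers $1,\dots,n$ and incoming scores $o_j$. A *state* is a subset $x$ of its classifiers, and
$$S_j(x)=o_j+\sum_{u\in x}\alpha_uh_{j,u}.$$
We say that $j$ *precedes* $i$ if it is ranked before $i$.

Give the classifiers independent uniform arrival times $\tau_u\in[0,1]$, and put $X_t=\{u:\tau_u\le t\}$. This realizes the shuffle. Each absent classifier arrives at rate $1/(1-t)$, and for $u\notin x$,
$$\frac{\mathbb P(X_t=x)}{1-t}=\frac{\mathbb P(X_t=x\cup u)}{t}. \tag{3}$$

The *slope* of $j$ is $\beta_j=\sum_u\alpha_uh_{j,u}$. For an ordered pair $(j,i)$ of distinct positives, write
$$w_u=\alpha_u(h_{i,u}-h_{j,u}),\qquad \mu_{ji}=\sum_uw_u=\beta_i-\beta_j,\qquad D_{ji}=S_i-S_j.$$
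Pair indices are omitted when the pair is clear.

For fixed $j$, set $y_u(x)=1$ if either $u\in x$ and $h_{j,u}=0$, or $u\notin x$ and $h_{j,u}=1$. Otherwise set $y_u(x)=-1$. Since the votes are binary,
$$D_{ji}(x)=o_i-o_j+\tfrac12\mu_{ji}+\tfrac12\sum_u|w_u|\,y_u(x). \tag{4}$$
Thus increasing $y_u$ favors $j$ against all its competitors at once.

### 4.2 Arbitrary Weights

*Proof of Theorem 4.1(a).* It suffices to bound the expected number of lead changes in a segment by $6\sqrt{n\ln J}$. This is trivial if $J=1$ or $n\le\ln J$, so assume otherwise.

Let $f_j$ indicate that $j$ leads. By (4), $f_j$ is nondecreasing in each $y_u$, so $j$ can take the lead only when a classifier with $h_{j,u}=0$ arrives. The expected rate of this event at time $t$ is
$$\sum_{u:h_{j,u}=0}\mathbb E[f_j(X_t\cup u)-f_j(X_t\setminus u)]=\frac{\mathbb E[f_j(X_t)T_j]}{t(1-t)},$$
where $T_j=\sum_{u:h_{j,u}=0}(\mathbf 1_{u\in X_t}-t)$. Since $\sum_jf_j=1$, inequality (2) bounds the total rate by
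$$\sqrt{\frac{2n\ln J}{t(1-t)}}+\frac{\ln J}{3t(1-t)}.$$
Integrate over $[t_*,1-t_*]$ with $t_*=\ln J/(3n)$, and count every arrival outside this interval as a change. The total is at most
$$\pi\sqrt{2n\ln J}+\tfrac23\ln J\Big(1+\ln\frac{3n}{\ln J}\Big)\le6\sqrt{n\ln J},$$
using $1+\ln z\le\frac54\sqrt z$. ∎

### 4.3 Bounded Weights

Rescale the scores so that the weights lie in $[1,W]$, and set
$$\lambda=20\ln(2J),\qquad\eta=10^{-4}\lambda^{-3/2},\qquad\kappa=W^2/\eta^2.$$
We construct soft indicators of leadership. Their total mass will be bounded on average, and they will grow slowly. Together, these facts limit the number of distinct leaders.

**Blocks and windows.** The *blocks* are $[s,2s)$ and $[1-2s,1-s)$, for $s=\frac14,\frac18,\dots,s_0$, where $s_0=2^{-\lceil\log_2n\rceil-2}$. Fix a block. On it,
$$\min(t,1-t)\ge s,\qquad s/2\le t(1-t)\le2s.$$
Cut it into $q=\lceil\kappa\lambda(1+sn)^{1/3}\rceil$ *windows* of length $\delta=s/q$.

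**Soft indicators.** Put
$$v_{ji}=s\sum_uw_u^2,\qquad\Delta_{ji}=\eta\sqrt{v_{ji}}.$$
Call the pair *far* if $\Delta_{ji}\ge W$, equivalently $v_{ji}\ge\kappa$, and *close* otherwise. These notions are symmetric. For $t$ in a window $[t_0,t_1)$, and with $\mu^+=\max(\mu,0)$, define
$$\widetilde D_{ji}=D_{ji}(x)+(t_1-t)\mu_{ji}^+,\qquad M_j=\max\Big(\{0\}\cup\{1-\widetilde D_{ji}/\Delta_{ji}: i\text{ far from }j\}\Big).$$
The added term in $\widetilde D$ will cancel the drift.

Let $g_j(t,x)=e^{-M_j}$ if $j$ precedes every positive close to it, and $g_j(t,x)=0$ otherwise. Then $g_j$ lies in $[0,1]$, is nondecreasing in each $y_u$, and is at least $1/e$ when $j$ leads. Set
$$G(t)=\sum_j\mathbb E\,g_j(t,X_t)\ge1/e,\qquad\Gamma(t)=\mathbb E\,\#\{j:g_j(t,X_t)=1\}.$$

**Regular states.** Fix $t$. Let $a_u=s/t$ if $u\in x$, and $a_u=s/(1-t)$ otherwise, so that $s\le a_u\le1$. For each pair put
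$$Y=\sum_uw_u(\mathbf 1_{u\in x}-t),\qquad V=\sum_ua_uw_u^2,\qquad\bar v=\max(v,\kappa).$$
At $x=X_t$,
$$\mathbb EY^2\le2v,\quad\mathbb EV=2v,\quad\operatorname{Var}V\le2W^2v,\quad\mathbb EV^2\le6\bar v^2. \tag{5}$$
A state is *regular* if every pair satisfies $|Y|\le3\sqrt{\bar v\lambda}$ and $V\le8\bar v$. Since $\bar v\ge W^2\lambda$, Bernstein's inequality gives
$$\mathbb P(X_t\text{ is irregular})\le3J^2e^{-\lambda}. \tag{6}$$

**A tilted law.** Define a probability law on pairs $(j,\tau)$ by
$$Q[\phi]=\frac1{G(t)}\sum_j\mathbb E[g_j(t,X_t)\,\phi(j,\tau)].$$
An event of $\mathbb P$-probability at most $\gamma$ for each $j$ has $Q$-probability at most $eJ\gamma$.

For $0<\rho\le\frac12$, let $U=\{u:|\tau_u-t|\le\rho s\}$ and $z=(U,X_t\setminus U)$. We have two descriptions of this set.

* Given $(j,X_t)$, the events $u\in U$ are independent under $Q$, with probabilities $\rho a_u$.
* Given $z$, the signs $y_u(X_t)$, $u\in U$, are independent and uniform under $\mathbb P$.

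Write $p=\mathbb E[g_j\mid z]$ and $H=\ln(1/p)\ge0$. Then $Q[e^H]\le J/G(t)\le eJ$, so
$$Q[H]\le\lambda,\qquad Q(H>\lambda)\le eJe^{-\lambda}. \tag{7}$$

**Lemma 4.2.** $G(t)\le2\Gamma(t)$.

*Proof.* Since $Q(M_j=0)=\Gamma(t)/G(t)$, we must show that $Q(M_j>0)\le\frac12$. Take $\rho=1/(300\lambda)$, and define the biases $\psi_u=Q[y_u\mid j,z]$ for $u\in U$. By monotonicity they are nonnegative.

*Step 1: the biases are small.* Given $(j,z)$, the density of $Q$ with respect to the uniform signs is $g_j/p\le e^H$. Jensen's inequality gives
$$e^{\|\psi\|^2}\le Q[e^{\langle\psi,y\rangle}\mid j,z]\le e^{H+\|\psi\|^2/2}.$$
Similarly, $g_je^{M_j}\le1$ gives $Q[e^{M_j}\mid j,z]\le e^H$. Therefore
$$\|\psi\|^2\le2H,\qquad Q[M_j\mid j,z]\le H. \tag{8}$$
Let $g_j^u$ be the value of $g_j$ after reversing $y_u$. Then $p\psi_u=\mathbb E[\mathbf 1_{y_u=1}(g_j-g_j^u)\mid z]$. Multiply by $\psi_u/p$, sum over $u$, and average to obtain
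$$Q\Big[\sum_{u\in U:\,y_u=1}\psi_u\big(1-g_j^u/g_j\big)\Big]=Q[\|\psi\|^2]\le2\lambda. \tag{9}$$
Every term of the sum is nonnegative.

*Step 2: an active pair fluctuates.* When $M_j>0$, let $i$ be the first index attaining the maximum in $M_j$. It depends only on $(j,X_t)$. For this pair put $Z=\sum_{u\in U}|w_u|y_u$.

Condition on $(j,X_t)$, with $X_t$ regular. The variance and mean of $Z$ satisfy
$$\sigma^2=\sum_uw_u^2\rho a_u(1-\rho a_u)\ge\frac{\rho v}2,\qquad \big|Q[Z\mid j,X_t]\big|=\frac{\rho s|Y|}{t(1-t)}\le6\rho\sqrt{v\lambda}\le\frac\sigma2.$$
Moreover $\sigma\ge400\lambda\Delta\ge400W$. By Berry–Esseen, $Z$ exceeds its mean by $\sigma$ with probability at least $0.158-1/400>1/7$. Hence $Z\ge200\lambda\Delta$ with conditional probability at least $1/7$.

*Step 3: a fluctuation forces large biases.* For any fixed far pair, (4) shows that $\widetilde D-\frac12\sum_{u\in U}|w_u|y_u$ depends only on $z$. Also, (8) gives $Q[\widetilde D\mid j,z]\ge\Delta(1-H)$. The active pair has $\widetilde D<\Delta$ at the actual state. Subtracting gives
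$$\sum_{u\in U}|w_u|\psi_u\ge Z-2\Delta H. \tag{10}$$

Let $F$ be the event that $X_t$ is irregular, or $H>\lambda$, or some competitor of $j$ has $\sum_{u\in U}|w_u|\psi_uy_u<-2W\lambda$. Given $z$ with $H\le\lambda$, Hoeffding's inequality and (8) bound the $\mathbb P$-probability of the last inequality by $e^{-\lambda}$ for each competitor. With (6) and (7),
$$Q(F)\le eJ(3J^2+1+J)e^{-\lambda}\le10^{-4}.$$

On the event $E=\{M_j>0,\ Z\ge200\lambda\Delta\}\setminus F$, inequality (10) yields
$$\sum_{u\in U:\,y_u=1}|w_u|\psi_u=\tfrac12\sum_{u\in U}|w_u|\psi_u(1+y_u)\ge98\lambda\Delta.$$
If $y_u=1$, the active pair alone gives $g_j^u\le g_je^{-|w_u|/\Delta}$. Since $|w_u|\le\Delta$, we have $1-g_j^u/g_j\ge|w_u|/(2\Delta)$. The sum in (9) is thus at least $49\lambda$ on $E$, and $Q(E)\le2/49$.

By Step 2, $Q(E)\ge(Q(M_j>0)-Q(F))/7-Q(F)$. Hence $Q(M_j>0)\le2/7+8\cdot10^{-4}<1/2$. ∎

**Lemma 4.3.** *For every $t'$ in the first window of the block, $\sum_{r=0}^{q-1}\Gamma(t'+r\delta)\le3q$.*

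*Proof.* Fix $t$ in the block. We show that the positives with $g_j=1$ have well-separated slopes, and then bound the range of these slopes.

Suppose $g_j=g_i=1$, with $i\ne j$ and $\mu=\beta_i-\beta_j\ge0$. The pair is far, since otherwise each would precede the other. Thus
$$\delta\mu\ge\widetilde D_{ji}+\widetilde D_{ij}\ge2\Delta>0.$$
Nonzero $|w_u|$ are at least one, so $\Delta\ge\eta\sqrt{s\mu}$. It follows that
$$\mu\ge\omega:=4\eta^2s/\delta^2=4\eta^2q^2/s. \tag{11}$$

Let $j^-$ and $j^+$ be the leaders at times $t-2\delta$ and $t+2\delta$, which lie in $[0,1]$. On each of $[t-2\delta,t]$ and $[t,t+2\delta]$, the increment of $D_{ji}$ has mean $2\delta\mu_{ji}$. Let $\xi$ be the largest absolute deviation from this mean, over all pairs and both intervals. By (2),
$$\mathbb E\xi\le W(\sqrt{\delta n\lambda}+\lambda).$$

Consider any $j$ with $D_{ji}(X_t)\ge-\delta\mu_{ji}^+$ for all $i$. This includes the leader at time $t$ and every $j$ with $g_j=1$.

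* If $\beta_{j^+}>\beta_j$, the increment of $D_{jj^+}$ on $[t,t+2\delta]$ is at most $\delta\mu_{jj^+}$. Hence $\delta(\beta_{j^+}-\beta_j)\le\xi$.
* If $\beta_j>\beta_{j^-}$, the increment of $D_{jj^-}$ on $[t-2\delta,t]$ is nonnegative. Hence $2\delta(\beta_j-\beta_{j^-})\le\xi$.

Therefore $\beta_j\in[\beta_{j^+}-\xi/\delta,\ \beta_{j^-}+\xi/\delta]$. This interval is nonempty because it contains the leader's slope.

Let $\varphi(t)\in[0,Wn]$ be the expected slope of the leader. By (11),
$$\Gamma(t)\le1+\frac{\varphi(t-2\delta)-\varphi(t+2\delta)+2\,\mathbb E\xi/\delta}{\omega}.$$
Over $t=t'+r\delta$, the differences of $\varphi$ telescope to at most $4Wn$. The sum is at most
$$q+\frac W{\eta^2}\Big(\frac{sn}{q^2}+\frac12\sqrt{\frac{\lambda sn}q}+\frac\lambda2\Big)\le3q,$$
because $W/\eta^2\le\kappa$, $q\ge\kappa\lambda$ and $q^3\ge\kappa^3\lambda^3sn$. ∎

**Lemma 4.4.** *The expected number of distinct leaders in a window $[t_0,t_1)$ is at most*
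$$e\,G(t_0)+\frac{76\,e\,\kappa\lambda}{s}\int_{t_0}^{t_1}G(t)\,dt.$$

*Proof.* On the window, $g_j$ is continuous and piecewise smooth in $t$. Extend it continuously to $t_1$. Outside finitely many times, define
$$\mathcal Ag_j=\partial_tg_j+\frac1{1-t}\sum_{u\notin x}\big(g_j(t,x\cup u)-g_j(t,x)\big).$$
Apply Dynkin's formula to the finite-state chain $X_t$, stopped when $j$ first leads in the window or at $t_1$. This gives
$$\tfrac1e\,\mathbb P(j\text{ leads in the window})\le\mathbb E\,g_j(t_0,X_{t_0})+\int_{t_0}^{t_1}\mathbb E(\mathcal Ag_j)^+\,dt.$$
It remains to prove that $\sum_j\mathbb E(\mathcal Ag_j)^+\le76\kappa\lambda G/s$. States with $g_j=1$ contribute nothing.

*States with $0<g_j<1$.* Take an active far pair. Then $\partial_tg_j=-g_j\mu^+/\Delta$ and $g_j(t,x\cup u)\le g_je^{w_u/\Delta}$. Moreover,
$$\frac1{1-t}\sum_{u\notin x}w_u=\mu-\frac Y{1-t},\qquad\frac1{1-t}\sum_{u\notin x}w_u^2\le\frac Vs.$$
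Using $e^a-1\le a+a^2$ for $|a|\le1$, and $\mu\le\mu^+$, we obtain
$$\mathcal Ag_j\le\frac{g_j}s\Big(\frac{|Y|}\Delta+\frac V{\Delta^2}\Big). \tag{12}$$
At a regular state, the bracket is at most $3\sqrt\lambda/\eta+8/\eta^2\le11\kappa$. These states contribute at most $11\kappa G/s$.

*States with $g_j=0$.* Put $K_j(x)=\{u\in x:g_j(t,x\setminus u)=0\}$. By (3), these states contribute exactly
$$\frac1t\sum_j\mathbb E\big[g_j\,|K_j(X_t)|\big]. \tag{13}$$

Take $\rho=1/(16\kappa)$, and condition on $j$ and a regular $X_t$ with $g_j>0$. For $u\in K_j$, some close positive $i$ precedes $j$ at $X_t\setminus u$. The support of this pair's vector $w$ contains $u$. The sum of the coefficients $a$ over that support is at most $V\le8\kappa$. Hence, with probability at least $\rho s/(2t)$, the set $U$ meets the support in $u$ alone.

In that case $u$ is *forced*: every state compatible with $z$ that omits $u$ has $g_j=0$. If $k$ members of $U$ are forced, then $p\le2^{-k}$, so $k\le2H$. By (7),
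$$\frac{\rho s}{2t}\,Q\big[|K_j|\,\mathbf 1_{\rm regular}\big]\le2\lambda.$$
The regular part of (13) is therefore at most $64\kappa\lambda G/s$.

*Irregular parts.* In (12), bound the bracket of the active pair by the sum of the brackets of all far pairs. In (13), use $g_j|K_j|/t\le s^{-1}\sum_{i\text{ close}}V_{ji}$. By (5), each pair then contributes a variable of $L^2$ norm at most $4\kappa/s$. Cauchy–Schwarz and (6) bound the total by
$$J^2\,\frac{4\kappa}s\sqrt{3J^2e^{-\lambda}}\le\frac{\kappa G}s.$$
Adding the three contributions proves the lemma. ∎

*Proof of Theorem 4.1(b).* By Lemmas 4.2 and 4.3, the values of $G$ at the window starts of a block sum to at most $6q$. The integral of $G$ over the block is at most $6q\delta=6s$. Lemma 4.4 bounds the expected number of leaders in the block by
$$e(6q+456\kappa\lambda)=O\big(\kappa\lambda(sn)^{1/3}\big),$$
where we used $sn\ge1/8$. The sum over blocks is geometric and is $O(\kappa\lambda n^{1/3})$. The expected number of arrivals outside all blocks is $2ns_0\le1/2$. Finally, $\kappa\lambda=10^8W^2\lambda^4$, and we sum over segments. ∎

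### 4.4 Exact Solution and Detection Performance

Let $B(J)$ be the smaller of the two bounds in Theorem 4.1.

**Theorem 4.5.** *After a local shuffle of a cascade with binary votes, the following hold.*

*(i) $\mathbb E|P_m|\le em\,B(J)$.*

*(ii) For any $0<\gamma<1$, enumeration as in Proposition 3.1 solves the shuffled MSCRMP in $O((e^2B(J)/\gamma)^mNL)$ arithmetic operations, with probability at least $1-\gamma$. Its answer is always optimal for the shuffled order.*

*(iii) Fix the classifiers, and draw $J$ calibration positives and one new positive independently from any distribution, independently of the shuffle. The probability, over the samples and the shuffle, that some feasible vector rejects the new positive is at most*
$$\frac{e(m+1)B(J+1)}{J+1}.$$

*Proof.* Statements (i) and (ii) are immediate for $m=0$, so take $m\ge1$ for them.

(i) We use the sampling argument of (Clarkson and Shor, 1989). Keep each positive independently with probability $1/m$. A member of $P_m$ is binding in the subsample with probability at least $\frac1m(1-\frac1m)^{m-1}\ge\frac1{em}$. The subsample is independent of the shuffle, so Theorem 4.1 applies to it.

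(ii) The set $P_m$ is found in $O(JL)$ operations by selection. By Markov's inequality, $|P_m|\le emB(J)/\gamma$ with probability at least $1-\gamma$. There are at most $(e|P_m|/m)^m$ subsets, each evaluated in $O(NL)$ operations.

(iii) If a feasible vector rejects the new positive at level $l$, at most $m$ of the other positives have a score at most its own there. By symmetry, having this property at some level is equally likely for all $J+1$ positives. Each positive with the property belongs to the set $P_{m+1}$ of the enlarged sample. Apply (i). ∎

Consider an $\varepsilon$-shuffle with $\varepsilon$, $W$, $\gamma$ and $m$ fixed, and $N\le L$. By (1), the running time is $L^{m/3+2+o(1)}$, against the conditional lower bound $L^{m-o(1)}$ for arbitrary orders. With the same fixed parameters, $\tilde O(L^{1/3})$ calibration positives ensure any fixed miss probability. For arbitrary weights, $1/3$ becomes $1/2$ in both statements.

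## 5 WORST-CASE INSTANCES

A positive is *strictly binding* if it has the unique lowest score at some level.

**Theorem 5.1.** *There is an absolute constant $C_0$ with the following property. Let $b\ge1$ be an integer and $L\ge C_0b$. Consider any random permutation of the levels, independent of the instance, that moves each classifier by at most $b$ levels. There is an instance with $J_0\le L$ positives, of which at least $J_0/2$ are strictly binding in expectation, where*

*(a) $J_0=\Theta(L/b^{1/2})$ if arbitrary weights are allowed;*

*(b) $J_0=\Theta(L/b^{2/3})$ with unit weights.*

These orders match Theorem 4.1 for the $b$-shuffle, up to logarithmic factors.

### 5.1 Problem Instances

A *gadget* has $p$ positives, a *setup* group of classifiers, and then a *clock* group evaluated in uniformly random order. We construct gadgets with at least $p/2$ strictly binding positives in expectation.

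**Unit weights, $O(p^3)$ classifiers.** Number the positives $j=1,\dots,p$. For $i=2,\dots,p$, the setup has $4p(p+1-i)$ copies of the vote $\mathbf 1_{j<i}$, and the clock has $4p^2$ copies of $\mathbf 1_{j\ge i}$. If $N_i(t)$ of the latter have arrived, then
$$S_i-S_{i-1}=N_i(t)-4p(p+1-i).$$
At time $t=(p+\frac12-j)/p$, this has mean $4p(i-j-\frac12)$. By Hoeffding's inequality, all these differences have the strict sign of their means, except with probability at most
$$\sum_ie^{-8(i-j-1/2)^2}<\tfrac12.$$
When they do, $j$ has the unique lowest score.

**Arbitrary weights, $O(p^2)$ classifiers.** Let $p=2^k$, and index the positives by strings $j\in\{0,1\}^k$. For $d=1,\dots,k$, put
$$r_d=25\cdot2^{k+d},\qquad t_d(j)=2^{-d}+\sum_{i<d}j_i2^{-i},\qquad A=4r_k.$$
The clock has $r_d$ copies of the vote $1-j_d$, of weight $A^{k-d}$. Let $N_d(t)$ count their arrivals. One setup classifier per positive provides incoming scores such that
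$$S_j=1+\sum_{d=1}^kA^{k-d}\Big[(1-j_d)N_d(t)+j_d\big(r_dt_d(j)+\tfrac12\big)\Big].$$

Each bracket lies in $[0,r_k]$. Given the earlier bits, its two possible values differ by at least $\frac12$, since $r_dt_d(j)$ is an integer. By the choice of $A$, two strings are therefore ordered by their first differing bit. The unique minimizer takes $j_d=1$ exactly when $N_d(t)>r_dt_d(j)$. In other words, it performs a noisy binary search for $t$.

Choose $t$ uniformly in $[0,1]$. At depth $d$ there are $2^{d-1}$ possible values of $t_d$. By Hoeffding's inequality, the search fails to return the first $k$ digits of $t$ with probability at most
$$\sum_{d=1}^k2^{d-1}\int_{\mathbb R}e^{-2r_dy^2}dy=\frac{\sqrt{\pi/2}}{10}\sum_{d=1}^k2^{-(k-d)/2}<\frac12.$$
These digits form a uniform string, independent of the order. So at least $p/2$ strings are strictly binding in expectation.

### 5.2 Analysis

*Proof of Theorem 5.1.* Choose a gadget with $p=\Theta(b^{1/2})$ or $p=\Theta(b^{1/3})$, respectively. It has $O(b)$ classifiers. We concatenate copies of it, each with its own positives.

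Add to each setup one unit-weight classifier voting $0$ on the copy's own positives. Let all other positives vote $1$ throughout that setup and clock, so that they stay strictly higher once the setup is complete. After the clock, add a *reset* group containing the complement of every setup and clock classifier, with the same weight. All scores are then equal again.

Follow each group by $2b$ idle classifiers, of unit weight and zero vote. The permutation cannot interleave different groups. There is room for $\Theta(L/b)$ copies, and the remaining levels are idle.

Assign the classifiers of each clock uniformly at random to its slots. Their order after the permutation is then uniform, so half the positives are strictly binding in expectation. Some fixed assignment attains at least this average. ∎

The sample sizes in Theorem 4.5(iii) are also tight for DBP with $m=0$, up to logarithmic factors. Draw positives uniformly from the $J_0$ types above, and calibrate on $J\le J_0/4$ draws. A new positive is rejected whenever its type is strictly binding and was not drawn. This has probability at least $\frac12-\frac14=\frac14$.

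Finally, the results fail for real-valued votes. Let $L$ be even, and index positives by the fractions $x\in(0,1)$ with denominator at most $L$. Use unit weights, with $L/2$ votes $x^2$ and $L/2$ votes $(1-x)^2$. At a level $l>L/2$, the leader is $a/l$, where $0<a<l$ counts the votes of the second kind so far. Distinct primes $l$ give distinct leaders, so every order has $\Omega(L/\ln L)$ binding positives.

## 6 CONCLUSION

We determined, up to logarithmic factors, how many positives can bind the thresholds of a binary soft-cascade after the best data-independent local reordering. Shuffling within segments attains this optimum, with a square-root law for arbitrary weights and a cube-root law for weights of bounded ratio. The same quantities bound the cost of exact threshold selection and the amount of calibration data needed.

The algorithm optimizes the shuffled cascade, whose optimum may differ from the original one. The guarantees of Theorem 4.5 are informative when $(m+1)B(J)$ is small compared with $J$, and the constant in the cube-root law is too large for numerical use. Comparable guarantees when a fixed fraction of the positives may be missed remain open.
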